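\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\renewcommand{\thetheorem}{\Roman{section}.\arabic{theorem}}
\newcommand{\FC}{\mathrm{FC}}

\title{A short proof of the Rossi--Pavone bandwidth bound for distributed consensus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rossi and Pavone showed that $n$ agents in a static, connected broadcast network can compute a hierarchically computable function of their $b$-bit inputs with peak bandwidth of order $(n\log n+b)/d$, and no less, where $d$ bounds the message delay. The result assumes that values are sent whole and that messages carry $O(\log n)$-bit identifiers drawn from a pool of size at least $2n$. Their upper bound rests on the Gallager--Humblet--Spira minimum spanning tree algorithm. We give a short, self-contained proof, for deterministic agents that know $n$ but not their neighbors. Every agent launches a token, only one token can visit all agents, and that token alone carries a value. The bandwidth bound then follows by counting tokens. The same algorithm settles the synchronous case with a deadline of $R\ge 7n$ rounds and a pool of size at least $R(n+1)$. A variant gives the upper bound for agents that know their neighbors but not $n$.
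\end{abstract}

\section{Introduction}
In the consensus problem, each agent of a network holds an input, and all agents must learn a given function of these inputs. Algorithms for this task are usually compared by running time or by number of messages \cite{Lynch}. When agents share a wireless medium, the number of bits on the air at one instant also matters. Rossi and Pavone \cite{RP} formalized this quantity as \emph{bandwidth complexity}. Their main result \cite[Propositions IV.5 and IV.6]{RP} is that it equals $\Theta((n\log n+b)/d)$ for hierarchically computable functions, such as sums and maxima, in the model recalled in Section~\ref{sec:setup}.

Their lower bound is a pigeonhole argument, and the weight of the proof lies in the upper bound. There, the algorithm of Gallager, Humblet and Spira (GHS) \cite{GHS} builds a rooted minimum spanning tree, and a second protocol moves a token over the tree. The proof thus imports the whole analysis of GHS, with its fragments, levels and concurrent merges. We know of no other published proof of the bound. One could replace GHS by a lighter election, such as echo waves with extinction \cite[Ch.~7]{Tel}, but one would still have to construct a tree, detect its completion and then run a different protocol on it.

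\emph{Motivation}:
The machinery of GHS serves to keep the total number of messages small, which bandwidth complexity does not reward. A budget of order $n\log n+b$ bits pays for $n$ short tokens and one value, however long they travel. It is therefore enough to make sure that tokens are never copied and that only one of them picks up a value.

\emph{Statement of contributions}:
We reprove the bound (Theorem~\ref{thm:main}) with a single subroutine, a walk that counts the agents it meets. The proof invokes no outside result. As in \cite{RP}, we assume that messages carry unique identifiers (UIDs), that values are indivisible, and that the UID pool has size at least $2n$, or at least $R(n+1)$ under a deadline of $R$ rounds. Both bounds are proved in one model, where agents know $n$ but not their neighbors. The synchronous upper bound needs $R\ge 7n$. The statement in \cite{RP} puts no condition on $R$, but its proof needs $R$ to cover the running time of the algorithm used there, and we show that some condition is unavoidable. With a small change, our argument extends to all consensus functions (with $R\ge 4n^2$ in the synchronous case). We do not treat the tunable algorithm of \cite[Section V]{RP}.

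The ingredients are classical, and our contribution is the way they are combined. Discarding tokens by comparing UIDs is due to Chang and Roberts \cite{CR}, and election by competing traversals was developed by Korach, Kutten and Moran \cite{KKM}. Our walk is a rotor-router \cite{PDDK}, with ties broken as in the linear-time depth-first searches of Awerbuch \cite{Awerbuch} and Cidon \cite{Cidon}. The idea of confining the values to one token comes from \cite{RP}. So does the lower bound, whose proof we only condense.

\emph{Organization}:
Section~\ref{sec:setup} fixes the model. Section~\ref{sec:lb} proves the lower bound and Section~\ref{sec:ub} the matching upper bound, which completes the proof. Section~\ref{sec:assumptions} examines the assumptions, and Section~\ref{sec:conclusions} concludes.

\section{Problem setup}
\label{sec:setup}
We work in the model of \cite{RP} and spell out the conventions on which its proofs rely.

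\subsection{Agent and network model}
There are $n\ge2$ agents at the nodes of a static graph $G$, taken from a nonempty class $\mathcal G$ of connected undirected graphs on $n$ nodes. The agents are deterministic automata that run the same code and have distinct UIDs from a finite set $S$ of integers. An agent starts with its UID and its input, and with no information about its neighbors. Since the algorithm is chosen for the class $\mathcal G$, its code may depend on $n$.

\subsection{Model of communication}
A message is broadcast to all neighbors of its sender and may name an addressee. Its transmission takes positive time, and it is received only after the transmission has ended.

In an \emph{asynchronous} execution, agents have no clocks. Each enabled step occurs within a fixed time and each message is delivered within time $d$; the schedule is otherwise arbitrary. In a \emph{synchronous} execution, each agent may broadcast one message in each of the rounds $1,2,\dots$, and this message is delivered at the end of the round.

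Message sizes obey two conventions.
\begin{itemize}
\item[(A1)] Each message includes the UID of its sender or of its addressee. A UID occupies $\ell=\lceil\log_2|S|\rceil$ bits.
\item[(A2)] Values are indivisible. To make an input known to other agents, an algorithm must at some point place a whole value (an input or an intermediate result, of $\Omega(b)$ bits) in a single message.
\end{itemize}
The upper bounds of \cite{RP} charge $O(\log n)$ bits per UID, which is the case $\ell=\Theta(\log n)$. Convention (A2) is used in the last step of both lower bound proofs of \cite{RP}.

\subsection{Model of computation}
Agent $i$ has a $b$-bit input $x_i$. Every agent must output $f(x_1,\dots,x_n)$ and halt, where the arguments are listed in order of UID. A \emph{consensus function} is a computable $f$ that depends on each of its arguments. It is \emph{hierarchically computable} if
\[
f(x_1,\dots,x_n)=x_1*\dots*x_n
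\]
for a commutative and associative operation $*$ whose intermediate and final results take $\Theta(b)$ bits.

\subsection{Bandwidth complexity measure}
The bandwidth in use at an instant is the total size of the messages then being transmitted, divided by $d$. The bandwidth complexity of an algorithm is the supremum of this quantity over graphs in $\mathcal G$, UID assignments, inputs, executions and instants. We write $\FC(f,\mathcal G)$ for its infimum over correct asynchronous algorithms, and $\FC_R(f,\mathcal G)$ for its infimum over correct synchronous algorithms that halt within $R$ rounds.

\section{Lower bound on bandwidth complexity}
\label{sec:lb}
In this section we show that all agents can be made to transmit at once.

\begin{proposition}[Lower bound]
\label{prop:lb}
Assume (A1) and (A2), and let $f$ be a consensus function.
\begin{itemize}
\item[(a)] If $|S|\ge 2n$, then $\FC(f,\mathcal G)\in\Omega((n\ell+b)/d)$.
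\item[(b)] If $|S|\ge R(n+1)$, then $\FC_R(f,\mathcal G)\in\Omega((n\ell+b)/d)$.
\end{itemize}
\end{proposition}
\begin{proof}
Fix a correct algorithm and a graph $G\in\mathcal G$. Every output depends on every input, so for any assignment of UIDs,
\begin{equation}
\text{each agent transmits in some execution.}\tag{$\dagger$}
\end{equation}
Moreover, by (A2), some message has $\Omega(b)$ bits. By (A1), it remains to find an execution in which all $n$ agents transmit at the same time.

(a) Call a UID \emph{eager} if an agent with that UID, on some input, transmits without having received anything. A network of $n$ agents whose UIDs are not eager stays silent, contrary to ($\dagger$). Hence at least $|S|-(n-1)\ge n$ UIDs are eager. Place $n$ of them on $G$ with the corresponding inputs, and schedule their first transmissions to start together.

(b) For $u\in S$, let $\rho(u)$ be the first round before $R$ in which an agent with UID $u$ that has received nothing transmits on some input. If there is no such round, let $\rho(u)=R$. Since $|S|>R(n-1)$, some $n$ UIDs share a value $r$ of $\rho$. Place them on $G$. Whatever the inputs, no agent transmits before round $r$, so whether an agent transmits in round $r$ depends on its own input alone. Each agent does so on some input: by the definition of $\rho$ if $r<R$, and by ($\dagger$) if $r=R$. Give the agents these inputs.
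\end{proof}

\section{Tightness of the lower bound}
\label{sec:ub}
We first describe how a token can visit every agent. We then let $n$ tokens attempt this concurrently.

\subsection{Touring the network with a token}
Every agent begins by broadcasting a \emph{greeting} that consists of its UID. The \emph{contacts} of an agent are the neighbors whose greetings it has received so far. A \emph{token} is a record held by one agent at a time. The holder passes it on by broadcasting it with its own UID and that of the next holder.

During a \emph{tour}, the token carries a counter that starts at $0$. Each agent, including the starting one, is \emph{counted} the first time it holds the token: it adds $1$ to the counter. The tour ends when the counter reaches $n$. Until then the holder applies the following rule, waiting if it has no contact yet.
\begin{quote}
Pass the token to the contact to which you have passed it least recently in this tour, with unused contacts coming first.
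\end{quote}
Ties among unused contacts affect only the running time. The holder prefers one that it has not heard transmitting the token in this tour, and next the one from which it first received the token in this tour. Remaining ties are broken by UID.

\begin{lemma}[Tours]
\label{lem:tour}
A tour can end only after every agent has been counted exactly once, and it does end unless the token is discarded. In a synchronous execution, a tour that starts after round $1$ takes at most $2(n-1)$ rounds.
\end{lemma}
\begin{proof}
The counter is the number of distinct agents that have held the token, which gives the first claim. Suppose that the token moves forever. Then some agent holds it infinitely often. That agent eventually has all its neighbors as contacts and serves them in rotation, so they too hold the token infinitely often. By connectivity every agent does. The counter therefore reaches $n$, a contradiction.

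In a synchronous execution, all neighbors are contacts after round $1$, and the holder has heard the token from exactly those neighbors that have held it in this tour. It therefore passes the token to a new agent if it can, and otherwise back to the agent from which it first received it. (That contact is still unused, since an agent that has passed the token back does not receive it again.) This is depth-first search, which reaches every agent and crosses each of $n-1$ edges at most twice.
\end{proof}

\subsection{A bandwidth-optimal algorithm}
In Algorithm~\ref{alg:main}, each token carries a label and a tour number, and agents keep separate records for each such pair. An agent with several tokens to pass puts them in one broadcast, so tokens do not hold each other up.

\begin{algorithm}
\caption{Consensus in three tours (code for agent $i$)}
\label{alg:main}
\begin{enumerate}
\item Broadcast a greeting. Create a token labeled with your UID and start its tour 1.
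\item If you are passed a token whose label exceeds your UID, discard it without being counted.
\item If tour 1 of a token ends with you, add to the token a value $y\gets x_i$ and start its tour 2. When counted in a tour 2 started by another agent, set $y\gets y*x_i$.
\item If tour 2 ends with you, start tour 3. When counted in tour 3, output $y$.
\item If tour 3 ends with you, or if you receive \textsc{stop}, broadcast \textsc{stop} and halt.
\end{enumerate}
\end{algorithm}

\begin{lemma}[Correctness and complexity of Algorithm~\ref{alg:main}]
\label{lem:alg}
Assume (A1), and let $f$ be hierarchically computable. In every execution, synchronous or not, Algorithm~\ref{alg:main} computes $f$ with bandwidth $O((n\ell+b)/d)$. In a synchronous execution it halts within $7n$ rounds.
\end{lemma}
\begin{proof}
The agent with the least UID discards every token but its own, so no other token completes tour 1. Its own token is never discarded and, by Lemma~\ref{lem:tour}, completes all three tours. Tour 2 combines each input exactly once, so it ends with $y=f(x_1,\dots,x_n)$. Tour 3 makes every agent output this value. Only then is \textsc{stop} issued, and by connectivity it reaches every agent.

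A token is passed on only after it has been received. Hence at most $n$ tokens, $n$ greetings and $n$ \textsc{stop} messages are being transmitted at any instant. Each takes $O(\ell)$ bits, because $n\le|S|$, apart from the value $y$ carried by a single token. The total is $O(n\ell+b)$ bits.

A synchronous execution spends one round on greetings, at most $6(n-1)$ on the three tours, and at most $n$ on \textsc{stop}.
\end{proof}

Algorithm~\ref{alg:main} sends values whole, and nothing else in its messages depends on the inputs, so it respects (A2). Proposition~\ref{prop:lb} and Lemma~\ref{lem:alg} now give the result.

\begin{theorem}[Bandwidth complexity of consensus]
\label{thm:main}
Assume (A1) and (A2). Let $f$ be a hierarchically computable consensus function, and let $\mathcal G$ be any nonempty class of connected graphs on $n\ge2$ nodes.
\begin{itemize}
\item[(a)] If $|S|\ge2n$, then $\FC(f,\mathcal G)\in\Theta((n\ell+b)/d)$.
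\item[(b)] If $R\ge7n$ and $|S|\ge R(n+1)$, then $\FC_R(f,\mathcal G)\in\Theta((n\ell+b)/d)$.
\end{itemize}
For UIDs of $O(\log n)$ bits, both bounds read $\Theta((n\log n+b)/d)$.
\end{theorem}

Part (b) also holds if algorithms are required to handle asynchronous executions as well, since Algorithm~\ref{alg:main} does so.

\section{Role of the assumptions}
\label{sec:assumptions}
Nothing in this section is needed for Theorem~\ref{thm:main}. We show that two of its assumptions can be changed and that two others cannot simply be dropped.

\subsection{Knowledge of the network}
In a closely related broadcast model, agents that know neither their neighbors nor $n$ cannot solve consensus \cite{Newport}. Our agents know $n$, whereas GHS assumes that agents know their incident edges. Our upper bound also holds when agents know their neighbors' UIDs but not $n$. It suffices to use ordinary depth-first search as the tour.

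On its first visit in a tour, an agent offers the token to its neighbors in turn, waiting for it to come back each time, and then returns it. The agent skips any neighbor that it has heard transmitting the token in this tour. An agent that was already visited returns an offer at once. The tour ends when the starting agent runs out of neighbors.

Each agent makes at most one offer per neighbor, so the tour ends unless the token is discarded. At its end, the visited agents include all their own neighbors, and hence form the whole network. In a synchronous execution offers go only to new agents, so the tour takes $2(n-1)$ rounds. Thus Lemma~\ref{lem:tour} holds with ``counted'' read as ``first visited'', and Lemma~\ref{lem:alg} follows as before.

\subsection{General consensus functions}
Rossi and Pavone ask about functions that are not hierarchically computable \cite[Section VI]{RP}. For bandwidth alone, the answer is the same.

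\begin{proposition}[General consensus functions]
\label{prop:general}
Theorem~\ref{thm:main} holds for every consensus function, provided that $R\ge4n^2$ in part (b).
\end{proposition}
\begin{proof}
Replace tours 2 and 3 by $n$ pairs of tours. In the $k$th pair, the first tour picks up the UID and input of the agent that was counted $k$th in the winning token's tour 1. The second shows them to every agent, after which the token drops them. Every agent thus learns all inputs and evaluates $f$, and the end of the last tour triggers \textsc{stop}. Tour numbers take $O(\ell)$ bits, and only one value is in transit at a time. A synchronous execution takes at most $1+2(n-1)(2n+1)+n\le4n^2$ rounds. The lower bound is Proposition~\ref{prop:lb}.
\end{proof}

\subsection{Indivisible values}
The term $b$ is due entirely to (A2). If values may be cut up, the winning token can cross each edge in pieces of $\ell$ bits, each acknowledged before the next is sent. The term $n\ell$ in Proposition~\ref{prop:lb} does not use (A2). So without (A2), the other hypotheses of Theorem~\ref{thm:main}(a) give $\FC(f,\mathcal G)\in\Theta(n\ell/d)$ for every $b$.

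\subsection{The deadline}
Proposition IV.6 of \cite{RP} is stated for any $R$, and it cannot hold in that generality. Take $R=1$, the complete graph, and the bitwise exclusive-or as $f$. What an agent does in the only round must determine its input. Hence, for suitable inputs, all agents send $\Omega(b)$ bits at once. The resulting bandwidth $\Omega(nb/d)$ exceeds the claimed order when $n$ and $b/\ell$ are large.

The proof in \cite{RP} applies when $f$ is hierarchically computable and $R$ covers both GHS, whose time bound is $O(n\log n)$, and a token phase of $4(n-1)$ rounds. Up to a constant factor in $R$, the condition $R\ge7n$ includes this range for every class of graphs.

\section{Conclusions}
\label{sec:conclusions}
Under the assumptions of Theorem~\ref{thm:main}, optimal bandwidth is reached by three tours of one token, which is singled out by being the only one that can finish a tour. Its proof needs only a connectivity argument and a count of the tokens.

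The simplicity has a cost in other measures. We make no attempt to match the total message count or the asynchronous running time of the GHS-based algorithm, and our algorithm does not tolerate link failures. We also leave open how bandwidth complexity depends on $R$ for deadlines below $7n$, and for deadlines below $4n^2$ when $f$ is not hierarchically computable.

\end{document}
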